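\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem $\mathbf{(H_\tau^n)}$}

\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\title[Rigidity of Herglotz problems with time delay]{Rigidity of
higher-order variational problems\\ of Herglotz type with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which equations of motion come from regular variational problems of
Herglotz type with time delay. For analytic Lagrangians of any order, the
Euler--Lagrange equation is a differential--difference equation only if a
change of the action variable removes the action or the delay, or if the
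equation contains neither. It is causal only if the delay is fictitious. For
smooth Lagrangians of order at least three, or of order two under the strict
Legendre condition, a problem whose equations do not involve the action is
equivalent to a classical one. These bounds on the order are sharp.
\end{abstract}

\maketitle


\section{Introduction}

Herglotz \cite{Herglotz} replaced the integral of Hamilton's principle by a
differential equation. One seeks a curve $x:[a,b]\to\mathbb{R}^m$ and a scalar
function $z$, the action, such that
\begin{equation*}
\begin{gathered}
z(b)\longrightarrow \textrm{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\qquad z(a)=\gamma .
\end{gathered}
\end{equation*}
A Lagrangian free of $z$, which we call \emph{classical}, gives back
Hamilton's principle. The dependence on $z$ is meant to account for
dissipation. In the standard example $L=L_0(x,\dot x)-\lambda z$, however, the
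substitution $\zeta=e^{\lambda t}z$ leads to the classical Lagrangian
$e^{\lambda t}L_0$ of Bateman \cite{Bateman}.

Santos, Martins and Torres extended the principle to higher derivatives
\cite{SMT1}, to time delay \cite{SMT2}, and to both at once \cite{SMT3}. The
contact geometry of the higher-order case is developed in \cite{HOC}. Writing
$x^{[k]}=(x,\dot x,\dots,x^{(k)})$, the problem of \cite{SMT3} is the following.

\begin{problem}
\textit{Given $0<\tau<b-a$, a history $\mu$ and $\gamma\in\mathbb{R}$,
extremize $z(b)$ subject to}
\begin{equation*}
\begin{gathered}
\dot z(t)=L\bigl(t,x^{[n]}(t),x^{[n]}(t-\tau),z(t)\bigr),\quad t\in[a,b],\\
z(a)=\gamma,\qquad x=\mu \ \textit{ on } [a-\tau,a].
\end{gathered}
\end{equation*}
\end{problem}

These works start from a Lagrangian and derive its equations. Their motivation
is to describe dissipative systems that remember their past. Whether such
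systems are actually obtained is an inverse problem. For classical Lagrangians
without delay that problem has a long history; see \cite{Douglas,CPT,AT} and,
for a recent account, \cite{PMM}. For the principle of Herglotz the closest
work is that of de Le\'on, Gaset and Lainz \cite{LGL}. They treat first-order
Lagrangians without delay, introduce changes of the action variable, and
characterize Herglotz vector fields by the existence of a suitable contact
form. We know of no such results for higher order or with delay.

Two difficulties are visible in the Euler--Lagrange equation of
$\mathbf{(H_\tau^n)}$. It contains the memory factor
$\exp(-\int_t^{t+\tau}L_z)$, and it contains the future of the trajectory. The
second difficulty is familiar for classical Lagrangians \cite{DKM}, where the
symmetry of the second variation is a known obstacle to retarded forces
\cite{Galley}. One could hope that a nonlinear dependence on $z$, which itself
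carries information from the past, gets around it.

We show that it does not. Under the regularity hypotheses of
Section~\ref{sec:prelim}, and for every $m$, we prove the following.
\begin{enumerate}
\item \emph{Delay and action dependence cannot both survive in a
differential--difference equation.} For analytic $L$, the Euler--Lagrange
equation is of this type exactly when a change of action makes $L$ classical,
or removes its delay, or when the equations are ordinary differential
equations for $x$ alone (Theorem~\ref{thm:local}).
\item \emph{There is no causal principle with a true delay.} For analytic $L$,
the equation is independent of the future exactly in the last two of these
cases (Theorem~\ref{thm:causal}). Any dependence on the past is allowed in the
hypothesis.
\item \emph{Higher-order problems are rigid.} If the equations do not involve
the action, and either $n\ge3$, or $n=2$ and the strict Legendre condition
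holds, then a change of action makes $L$ classical (Theorem~\ref{thm:rigid}).
\end{enumerate}
In the remaining cases without delay we determine whether Lagrangians of
degree $0$, $1$ or $2$ in $z$ suffice (Theorem~\ref{thm:table}).

Section~\ref{sec:prelim} fixes the notation and collects the elementary facts
we use. Section~\ref{sec:main} contains the results and their proofs, and
Section~\ref{sec:conc} discusses their scope.


\section{Preliminaries}
\label{sec:prelim}

We write $L=L(t,x^{[n]},y^{[n]},z)$, where $y$ stands for the delayed curve.
A Lagrangian \emph{without delay} is one that is free of $y^{[n]}$. A function
\emph{of order $k$} is a smooth function of $(t,x^{[k]},y^{[k]},z)$.
Subscripts that are variables denote partial derivatives. Put
\begin{gather*}
D=\partial_t+\sum_{k\ge0}\bigl(x^{(k+1)}\cdot\partial_{x^{(k)}}
+y^{(k+1)}\cdot\partial_{y^{(k)}}\bigr)+L\,\partial_z,\qquad \nabla=D-L_z,\\
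E=\sum_{k=0}^n(-\nabla)^kL_{x^{(k)}},\qquad
E^\tau=\sum_{k=0}^n(-\nabla)^kL_{y^{(k)}},\\
g=L_{x^{(n)}x^{(n)}},\qquad g^\tau=L_{y^{(n)}y^{(n)}} .
\end{gather*}
A \emph{pair} is a smooth $(x,z)$ on $\mathbb{R}$ that satisfies $\dot z=L$
with $y(t)=x(t-\tau)$.

\begin{theorem}[Euler--Lagrange equations \cite{SMT3}]
A smooth extremizer of $\mathbf{(H_\tau^n)}$ satisfies
\begin{equation}
\label{EL1}
E(t)+\rho(t)E^\tau(t+\tau)=0,\qquad
\rho(t)=\exp\Bigl(-\int_t^{t+\tau}L_z\,ds\Bigr),
\end{equation}
on $[a,b-\tau]$, and
\begin{equation}
\label{EL2}
E(t)=0
\end{equation}
on $[b-\tau,b]$.
\end{theorem}

We have divided the equations of \cite{SMT3} by $\psi(t)=\exp\int_t^bL_z$,
using $\frac{d}{dt}(\psi\phi)=\psi\nabla\phi$. In this form they do not contain
$a$ or $b$, and we regard each as a condition on a pair and a time.

Except in Section~\ref{sec:low}, which is local, we assume:
\begin{itemize}
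\item[i.] $L$ is smooth on the whole space, and along any two smooth curves
$x,y$ the solutions of $\dot z=L$ exist for all $t$;
\item[ii.] $L$ is \emph{regular}: $g$ is invertible everywhere, and
$G(t)=g(t)+\rho(t)g^\tau(t+\tau)$ is invertible along every pair.
\end{itemize}
Hypothesis i holds if $L_z$ is bounded or $L$ is affine in $z$. Hypothesis ii
says that \eqref{EL2} and \eqref{EL1} can be solved for $x^{(2n)}(t)$, and
holds if $g>0$ and $g^\tau\ge0$. We define $f(t,x^{[2n-1]},y^{[2n]},z)$ by
\begin{equation}
\label{eq:f}
E=(-1)^ng\,(x^{(2n)}-f).
\end{equation}

We often treat $x$ and $y$ as independent curves on an interval $[t_0,t_1]$.
Let $z$ solve $\dot z=L$ with $z(t_0)=\gamma$, and put
\[
Z=z(t_1),\qquad J(t)=\frac{\partial z(t)}{\partial\gamma}
=\exp\int_{t_0}^tL_z\,ds,\qquad \psi(t)=\frac{J(t_1)}{J(t)} .
\]
For variations $\xi$ of $x$ and $\eta$ of $y$ that vanish near $t_0$,
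linearization and integration by parts give
\begin{equation}
\label{eq:var}
\delta z(t)=J(t)\int_{t_0}^t\frac{E\cdot\xi+E^\tau\cdot\eta}{J}\,ds
+\sum_{k=0}^{n-1}\bigl(\Pi_k\cdot\xi^{(k)}+\Pi_k^\tau\cdot\eta^{(k)}\bigr).
\end{equation}
The momenta $\Pi_k,\Pi^\tau_k$ have order $2n-1$, and
$\Pi^\tau_{n-1}=L_{y^{(n)}}$.

\begin{lemma}
\label{lem:order}
If a function $\Phi$ of finite order satisfies
$D\Phi=R(t,x^{[n]},y^{[n]},z,\Phi)$ on an open set, with $R$ smooth, then
$\Phi_{x^{(k)}}=\Phi_{y^{(k)}}=0$ there for all $k\ge n$.
\end{lemma}

\begin{proof}
Otherwise take the largest $k\ge n$ for which this fails, and differentiate
the equation with respect to $x^{(k+1)}$ and $y^{(k+1)}$.
\end{proof}

\begin{definition}[Change of action, cf.\ \cite{LGL}]
A \emph{change of action} is a substitution $\zeta=\Phi$, where $\Phi$ has
order $n-1$ and $\Phi_z>0$. It turns $L$ into the \emph{equivalent} Lagrangian
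$\tilde L$ defined by $\tilde L(t,x^{[n]},y^{[n]},\Phi)=D\Phi$.
\end{definition}

The new action ranges over an open interval that may depend on the other
variables. The changes we use to reach a form affine in the action all fix
$z=0$, so that this interval contains $0$. They are analytic when $L$ is.

\begin{lemma}
\label{lem:gauge}
Under a change of action,
\[
\tilde L_\zeta=L_z+D\log\Phi_z,\qquad \tilde E=\Phi_zE,\qquad
\tilde E^\tau=\Phi_zE^\tau,\qquad \tilde g=\Phi_zg .
\]
The left sides of \eqref{EL1} and \eqref{EL2} are multiplied by $\Phi_z(t)$.
\end{lemma}

\begin{proof}
Differentiating $\tilde L=D\Phi$ in $z$ gives the first formula. Hence
$\tilde\nabla(\Phi_z\phi)=\Phi_z\nabla\phi$ and
$\tilde\rho(t)=\rho(t)\Phi_z(t)/\Phi_z(t+\tau)$. Differentiating in $x^{(k)}$
gives
\[
\tilde L_{x^{(k)}}=\Phi_zL_{x^{(k)}}+\tilde\nabla\Phi_{x^{(k)}}
+\Phi_{x^{(k-1)}},
\]
the last term being absent for $k=0$. The last two terms telescope in
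$\tilde E$. The same computation applies to $y$.
\end{proof}

We call $L$ \emph{reduced} if $L=L_0+c(t,y^{[n]})\,z$ with $L_0$ classical,
and we then write $e_c=\sum_k(-D)^kc_{y^{(k)}}$.

\begin{lemma}
\label{lem:affine}
Let $L=L_0+zL_1$ with $L_0,L_1$ classical. Then $E=E_0+zE_1$, where $E_0$ is
free of $z$ and $E_1=\sum_k(-D)^k(L_1)_{x^{(k)}}$. If $E_1=0$, then $L$ is
equivalent to a reduced Lagrangian.

For a reduced Lagrangian, $E$ is free of $z$ and $E^\tau=E_0^\tau+z\,e_c$ with
$E_0^\tau$ free of $z$. If $e_c=0$, it is equivalent to a classical one.
\end{lemma}

\begin{proof}
For $\phi_0,\phi_1$ free of $z$,
\begin{equation}
\label{eq:nabla}
\nabla(\phi_0+z\phi_1)=D\phi_0-L_1\phi_0+L_0\phi_1+z\,D\phi_1 .
\end{equation}
This gives the formulas for $E$ and $E^\tau$. If $E_1=0$, integration by parts
shows that $\frac{d}{d\lambda}L_1(t,\lambda x^{[n]},y^{[n]})$ is a total
derivative. Integrating over $[0,1]$ gives $L_1=c+Dw$, where
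$c=L_1(t,0,y^{[n]})$. By Lemma~\ref{lem:order}, $w$ has order $n-1$, and
$\zeta=e^{-w}z$ reduces $L$. If $e_c=0$, the same argument in $y$ replaces $c$
by a function of $t$, which is removed in the same way.
\end{proof}


\section{Main results}
\label{sec:main}

The following properties concern only whether an equation holds. They are
therefore unaffected by multiplying it by an invertible matrix, and by changes
of action.

\begin{definition}[Local, causal and action-free equations]
Equation \eqref{EL1} or \eqref{EL2} is called
\begin{itemize}
\item \emph{local}, if its validity for a pair at time $t$ is determined by
$t$, $x^{[2n]}(t)$, $x^{[2n]}(t\pm\tau)$, $z(t)$ and $z(t+\tau)$;
\item \emph{causal}, if it is determined by $t$ and the restriction of $(x,z)$
to $(-\infty,t]$;
\item \emph{action-free}, if it is determined by $t$ and the curve $x$.
\end{itemize}
\end{definition}

Thus local means differential--difference, and action-free means independent
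of the initial action $\gamma$. We abbreviate
\[
j=x^{[2n-1]}(t),\quad X=x^{(2n)}(t),\quad j_\pm=x^{[2n]}(t\pm\tau),\quad
z_+=z(t+\tau).
\]

\begin{remark}
\label{rem:X}
One can give $X$ any value, keeping $j$, by a perturbation that is supported
near $t$ and arbitrarily small in $C^n$. It suffices to add
$\epsilon^{2n}\phi((\cdot-t)/\epsilon)$ for a suitable test function $\phi$.
\end{remark}


\subsection{Variations of the action and of the memory factor}

We call $L$ \emph{flexible} if, for some $\gamma$ and some curves $x,y$ on an
interval $[t_0,t_1]$ shorter than $\tau$, the first variations $\delta Z$ and
$\delta J(t_1)$ are linearly independent functionals of
$(\xi,\eta)\in C_c^\infty(t_0,t_1)$. We call it \emph{$x$-flexible} if this
holds already with $\eta=0$. A change of action transforms $(Z,J(t_1))$ by a
diffeomorphism, so it preserves both properties.

\begin{lemma}
\label{lem:flex}
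If $L$ is not $x$-flexible, it is equivalent to a reduced Lagrangian. If $L$
is not flexible, it is equivalent to a classical one.
\end{lemma}

\begin{proof}
Let $L$ not be $x$-flexible, and take $\eta=0$. By \eqref{eq:var},
\[
\delta Z=J(t_1)\int_{t_0}^{t_1} J^{-1}E\cdot\xi\,ds,\qquad
\delta J(t_1)=\partial_\gamma\,\delta Z .
\]
If $E$ does not vanish identically along the curves, the second functional is
a multiple of the first. Then $\partial_\gamma(E/J)=\lambda E/J$ for a
constant $\lambda$. In other words, $E_z=\nu E$ with
$J\nu=\lambda+\partial_\gamma\log J$, and so $\frac{d}{dt}(J\nu)=JL_{zz}$.

The curves and $\gamma$ are arbitrary. Hence, on the dense open set
$\{E\ne0\}$, the function $\nu=E\cdot E_z/|E|^2$ satisfies
\begin{equation}
\label{eq:nu}
E_z=\nu E,\qquad D\nu+L_z\nu=L_{zz}.
\end{equation}
Lemma~\ref{lem:order} applies to $\nu$, and differentiating the first equation
in $x^{(2n)}$ then gives $g_z=\nu g$. So $\nu=\frac1m\tr(g^{-1}g_z)$ extends
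to a function of order $n-1$ on the whole space, and \eqref{eq:nu} holds
everywhere.

Change the action with $\Phi_z=\exp(-\int_0^z\nu\,dz)$. By
Lemma~\ref{lem:gauge} and \eqref{eq:nu}, both $\tilde E$ and $\tilde L_\zeta$
are free of $\zeta$. Lemma~\ref{lem:affine} gives the first assertion.

Now let $L$ be reduced with $e_c\not\equiv0$. Choose curves along which $E$
and $e_c$ do not vanish identically. Some variation of $x$ moves $Z$ and fixes
$J(t_1)$, while some variation of $y$ moves $J(t_1)$. Thus $L$ is flexible,
and the second assertion follows from Lemma~\ref{lem:affine}.
\end{proof}

\begin{lemma}
\label{lem:rho}
Let $L$ be reduced, let $t$ satisfy $e_c(t+\tau,\cdot)\not\equiv0$, and fix
$j_-,j,j_+$. There are an open interval $I$ and a rational function $X(\rho)$,
with $X(0)=f(t,j,j_-)$, that have the following property. For each $\rho\in I$
some pair has the data $j_-,j,j_+$, $X=X(\rho)$, $z_+=0$, $\rho(t)=\rho$, and
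satisfies \eqref{EL1} at $t$.

Consequently, an affine function of $X$ that vanishes for all these pairs
vanishes at $X=f(t,j,j_-)$.
\end{lemma}

\begin{proof}
With $z_+=0$, equation \eqref{EL1} is an affine equation for $X$ with matrix
$\pm(g+\rho g^\tau)$. Let $X(\rho)$ be its solution. Since $g$ is invertible,
it is rational and $X(0)=f$.

We have $-\log\rho(t)=\int_{t-\tau}^tc(s+\tau,x^{[n]}(s))\,ds$. This functional
is not constant on the curves with data $j_-,j$, because its Euler--Lagrange
expression is not identically zero. Take two such curves with different values
of $\rho(t)$, and let $I$ be the open interval between these values.

Given $\rho\in I$, use Remark~\ref{rem:X} to set $X=X(\rho)$ on both curves,
keeping $\rho$ between their values. A convex combination of them then has
$\rho(t)=\rho$. Continue this curve so as to reach $j_+$, and solve $\dot z=L$
with $z_+=0$. The last assertion holds because a rational function that
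vanishes on $I$ is zero.
\end{proof}

The next lemma uses the symmetry of the second variation.

\begin{lemma}
\label{lem:recip}
Let $L$ be analytic, let $\bar f(t,y^{[2n-1]})$ be smooth, and let
$\bar E^\tau$ be the result of putting $y^{(2n)}=\bar f$ in $E^\tau$.
\begin{itemize}
\item[(i)] If $\bar E^\tau=0$, then $L$ is equivalent to a Lagrangian without
delay, or $f$ depends only on $(t,x^{[2n-1]})$.
\item[(ii)] If $L$ is reduced and $\bar E^\tau$ is free of $x^{[2n]}$ and $z$,
then $e_c=0$. If moreover $c=0$, then $E$ is free of $y^{[2n]}$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases the coefficient of $x^{(2n)}$ in $E^\tau$ vanishes, that is,
$L_{x^{(n)}y^{(n)}}=0$. So $E$ and $f$ are free of $y^{(2n)}$.

Let $y$ solve $y^{(2n)}=\bar f$ on a short interval. Its $(2n-1)$-jet at an
interior time is arbitrary. Let $x$ be any curve, and consider $Z$ along
$(x+\alpha\xi,y+\beta\eta)$ for test functions $\xi,\eta$. In both cases
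$\partial_\beta Z|_{\beta=0}=\int\psi E^\tau\cdot\eta$ does not depend on
$\alpha$. Since $\partial_\alpha Z=\int\psi E\cdot\xi$ and $\xi$ is arbitrary,
\begin{equation}
\label{eq:recip}
\partial_\beta(\psi E)=0\qquad\text{at }\alpha=\beta=0 .
\end{equation}

(i) Let $(x,z)$ solve $x^{(2n)}=f$, $\dot z=L$, with arbitrary data. Then
\eqref{eq:recip} reads $\sum_kf_{y^{(k)}}\eta^{(k)}+f_z\,\delta z=0$, and
$\delta z=\sum_{k<n}\Pi^\tau_k\cdot\eta^{(k)}$ by \eqref{eq:var}. Hence,
everywhere,
\[
f_{y^{(k)}}=0\quad(k\ge n),\qquad
f_{y^{(k)}}+f_z\otimes\Pi_k^\tau=0\quad(k<n).
\]
If $f_z\equiv0$, the second alternative holds. Otherwise differentiate the
relation for $k=n-1$ in $y^{(n)}$. This gives $f_z\otimes g^\tau=0$, so
$g^\tau\equiv0$ by analyticity. Then $E^\tau$ is free of $y^{(2n)}$, and
therefore $E^\tau\equiv0$.

It remains to remove the delay. Let $x,y$ be any curves with $y=0$ near $t_0$,
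and let $z_\lambda$ be the action along $(x,\lambda y)$ with
$z_\lambda(t_0)=\gamma$. By \eqref{eq:var},
\[
\partial_\lambda z_\lambda(t)=\sum_{k<n}
\Pi_k^\tau\bigl(t,x^{[2n-1]},\lambda y^{[2n-1]},z_\lambda(t)\bigr)
\cdot y^{(k)} .
\]
This is a differential equation in $\lambda$ whose parameters are $t$ and the
jets at $t$. All parameters and all values of $z_1(t)$ occur, so its solutions
continue from $\lambda=1$ to $\lambda=0$. Thus
$z_0(t)=\Phi(t,x^{[2n-1]},y^{[2n-1]},z_1(t))$ with $\Phi$ smooth and
$\Phi_z>0$. Differentiating in $t$ gives $D\Phi=L(t,x^{[n]},0,\Phi)$. By
Lemma~\ref{lem:order}, $\Phi$ is a change of action, and it removes the delay.

(ii) Here $e_c=0$ along $y$. Integrating by parts in
$\log\psi(t)=\int_t^{t_1}c$, we get
\[
\partial_\beta\log\psi=-c_{y^{(n)}}\cdot\eta^{(n-1)}
+\text{terms with lower derivatives of }\eta .
\]
The coefficient of $x^{(2n)}$ in \eqref{eq:recip} gives
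$\partial_\beta(\psi g)=0$. The coefficients of $\eta^{(n)}$ and
$\eta^{(n-1)}$ in this equation give $g_{y^{(n)}}=0$ and
$g_{y^{(n-1)}}=g\otimes c_{y^{(n)}}$. It follows that $c_{y^{(n)}y^{(n)}}=0$.
So $e_c$ is free of $y^{(2n)}$, and therefore vanishes identically. If $c=0$,
then $\psi=1$ and \eqref{eq:recip} says that $E_{y^{(k)}}=0$ for all $k$.
\end{proof}


\subsection{Local and causal Euler--Lagrange equations with time delay}

\begin{theorem}[Local equations]
\label{thm:local}
Let $L$ be analytic and $n,m\ge1$. Equation \eqref{EL1} is local if and only
if at least one of the following holds:
\begin{itemize}
\item[(a)] $L$ is equivalent to a classical Lagrangian;
\item[(b)] $L$ is equivalent to a Lagrangian without delay;
\item[(c)] each of \eqref{EL1} and \eqref{EL2} is equivalent to an ordinary
differential equation of the form $x^{(2n)}=F(t,x^{[2n-1]})$.
\end{itemize}
\end{theorem}

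\begin{proof}
Each case is local, by Lemma~\ref{lem:gauge}. Conversely, let \eqref{EL1} be
local and let (a) fail. By Lemma~\ref{lem:flex}, $L$ is flexible. Choose curves
$x,y$ on $[t_0,t_1]$, a value $\gamma$, and variations $(\xi_i,\eta_i)$,
$i=1,2$, on which $\delta Z$ and $\delta J(t_1)$ are independent.

\emph{Step 1: the data vary independently.} Take $\bar t$ with
$[t_0,t_1]\subset(\bar t,\bar t+\tau)$. There is a pair $(\bar x,\bar z)$ with
$\bar z(t_0)=\gamma$ such that $\bar x=x$ and $\bar x(\cdot-\tau)=y$ on
$[t_0,t_1]$. Add to $\bar x$ the perturbation
\begin{equation}
\label{eq:pert}
\sum_{i=1}^2\alpha_i\bigl(\xi_i+\eta_i(\cdot+\tau)\bigr),
\end{equation}
keeping the action at time $\bar t$ fixed. The map
$(\alpha_1,\alpha_2)\mapsto(z_+,\rho)$ is a local diffeomorphism at $0$,
because the evolution from $t_1$ to $\bar t+\tau$ acts on $(z,J)$ by a fixed
diffeomorphism.

Let $(t,j_-,j,j_+,z(t))$ be close to the data of $(\bar x,\bar z)$ at $\bar t$,
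and let $X\in\mathbb{R}^m$ be arbitrary. By Remark~\ref{rem:X}, these data are
realized by a curve that is $C^n$-close to $\bar x$, uniformly in $X$. Perturb
this curve by \eqref{eq:pert}. On a fixed small disc, the resulting map to
$(z_+,\rho)$ is uniformly close to the previous one. By the stability of the
degree, its image contains a fixed open set. So there is an open box
$\mathcal{O}$ of values $(t,j_-,j,j_+,z(t),z_+,\rho)$ such that every point of
$\mathcal{O}$, together with any $X$, is realized by a pair.

\emph{Step 2: both terms of \eqref{EL1} vanish.} Take a point of $\mathcal{O}$
and let $X$ solve \eqref{EL1} there. By locality, the same $X$ solves
\eqref{EL1} for an interval of values of $\rho$, the other data being fixed.
Hence $E(t)=0$ and $E^\tau(t+\tau)=0$. The first equation says $X=f$. Thus
\begin{equation}
\label{eq:star}
E^\tau(t+\tau)=0\qquad\text{when } X=f(t,j,j_-,z(t)).
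\end{equation}
This holds on an open set of values $(t,j_-,j,j_+,z(t),z_+)$, and so for all
values by analyticity.

By \eqref{eq:star}, the left side of \eqref{EL1} equals $(-1)^nG\,(X-f)$, so
\eqref{EL1} is equivalent to \eqref{EL2}. Also, Lemma~\ref{lem:recip}(i)
applies with $\bar f(t+\tau,j)=f(t,j,0,0)$. It gives (b) or (c).
\end{proof}

\begin{theorem}[Causal equations]
\label{thm:causal}
Let $L$ be analytic and $n,m\ge1$. Equation \eqref{EL1} is causal if and only
if {\rm(b)} or {\rm(c)} of Theorem~\ref{thm:local} holds.
\end{theorem}

\begin{proof}
Both cases are causal. Conversely, let \eqref{EL1} be causal.

If $L$ is $x$-flexible, repeat the preceding proof with $\eta_1=\eta_2=0$.
The pairs compared in Step 2 now coincide up to time $t$. So causality can
replace locality there, and we obtain (b) or (c). Otherwise, by
Lemma~\ref{lem:flex}, we may assume that $L$ is reduced.

Suppose that $e_c\not\equiv0$. Take one of the pairs of Lemma~\ref{lem:rho}
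and modify it after time $t$. This changes neither $E(t)$ nor $\rho(t)$, and
\eqref{EL1} remains true. So $E^\tau(t+\tau)=E_0^\tau+z_+e_c$ does not change.
The modification can reach any jet $j_+'$ at $t+\tau$. It can do so with two
different values of $z_+$, by \eqref{eq:var}, since we can arrange $E\ne0$ at
an intermediate time. Therefore
\[
e_c=0,\qquad E_0^\tau|_{j_+'}=E_0^\tau|_{j_+}
\]
at $X=X(\rho)$. These equations are affine in $X$, so they hold at
$X=f(t,j,j_-)$. This is true for an open set of times, hence for all times by
analyticity. Lemma~\ref{lem:recip}(ii), with $\bar f(t+\tau,j)=f(t,j,0)$, gives
$e_c=0$, a contradiction.

By Lemma~\ref{lem:affine} we may now assume that $L$ is classical. Let
$\bar f(t+\tau,j)$ be the solution $X$ of \eqref{EL1} for $j_-=j_+=0$. By
causality, $\bar E^\tau$ does not depend on $j_+$. By
Lemma~\ref{lem:recip}(ii), $E$ is free of $y^{[2n]}$. So neither equation
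contains $j_-$, and by causality the solution $X$ of \eqref{EL1} does not
depend on $j_+$. This is (c).
\end{proof}

For example, no regular analytic first-order Lagrangian gives the equation
$\ddot x(t)+\lambda\dot x(t)+\sin x(t-\tau)=0$, whatever its dependence on $t$
and $z$.


\subsection{Higher-order equations that do not involve the action}

From now on $L$ is only smooth. The first lemma is the Herglotz form of one of
the classical Helmholtz conditions (cf.\ \cite{AT}). Its trace is the equation
of Jacobi's last multiplier.

\begin{lemma}
\label{lem:helm}
Let $n\ge2$, and let $L$ be any Lagrangian, possibly not regular, for which
\eqref{eq:f} holds. Put $B=f_{x^{(2n-1)}}$. Then
\begin{equation}
\label{eq:helm}
2n\,\nabla g=-gB-B^Tg .
\end{equation}
If $g$ is invertible, then
\begin{equation}
\label{eq:trace}
D\log|\det g|-mL_z=-\tfrac1n\tr B .
\end{equation}
\end{lemma}

\begin{proof}
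Fix indices $i,l$, and write $\partial_k=\partial/\partial x_l^{(k)}$ and
$p=L_{x^{(n)}}$. We have
\[
\partial_k\nabla\phi=\nabla\partial_k\phi+\partial_{k-1}\phi
+(\partial_kL)\phi_z-(\partial_kL_z)\phi ,
\]
and the last two terms vanish for $k>n$. For
$\phi=\nabla p_i-L_{x_i^{(n-1)}}$ this gives $\partial_{n+1}\phi=g_{il}$ and
$\partial_n\phi=\nabla g_{il}+A_{il}$, where
\[
A_{il}=(p_i)_{x_l^{(n-1)}}-(p_l)_{x_i^{(n-1)}}+p_l(p_i)_z-p_i(p_l)_z
\]
is skew-symmetric. Up to terms of order $2n-2$, $(-1)^nE$ has $i$th component
$\nabla^{n-1}\phi$, and
$\partial_{2n-1}\nabla^{n-1}\phi=(n-1)\nabla g_{il}+\partial_n\phi$.
Since $2n-1>n$, differentiating \eqref{eq:f} gives $n\nabla g+A=-gB$. Adding
the transpose proves \eqref{eq:helm}. Multiplying by $g^{-1}$ and taking the
trace proves \eqref{eq:trace}.
\end{proof}

There is a second constraint, which appears only from order three on. Consider
polynomials in the variables $x^{(n+k)},y^{(n+k)}$, $k\ge1$, with coefficients
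of order $n$ that are free of $z$. Give these variables weight $k$. The part
\[
\Delta=\sum_{k\ge n}\bigl(x^{(k+1)}\cdot\partial_{x^{(k)}}
+y^{(k+1)}\cdot\partial_{y^{(k)}}\bigr)
\]
of $D$ raises the weight by one, and $D-\Delta$ preserves it. We write $\simeq$
for equality modulo terms of weight at most $n-2$ and terms $\Delta^{n-1}R$
with $R$ of order $n$. Put
\[
S(K,p)=\sum_{k=0}^{n-2}\Delta^k\bigl(K\,\Delta^{n-1-k}p\bigr).
\]
For $L=L_0+zL_1$ and $p_i=(L_i)_{x^{(n)}}$, iterating \eqref{eq:nabla} gives
\begin{equation}
\label{eq:top}
(-1)^nE_1\simeq D^np_1,\qquad
(-1)^nE_0\simeq D^np_0-S(L_1,p_0)+S(L_0,p_1).
\end{equation}

\begin{lemma}
\label{lem:weight}
Let $n\ge3$. Let the vectors $p_0,p_1$, the scalars $\kappa_0,\kappa_1$ and the
matrix $N$ have order $n$ and be free of $z$, with $(p_0)_{x^{(n)}}$
invertible. Suppose that $A_1=NA_0$, where
\[
A_1\simeq D^np_1,\qquad A_0\simeq D^np_0-S(\kappa_1,p_0)+S(\kappa_0,p_1).
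\]
Then $(\kappa_1)_{uu'}N=(\kappa_0)_{uu'}N^2$ for any two components $u,u'$ of
$(x^{(n)},y^{(n)})$.
\end{lemma}

\begin{proof}
The terms of weight $n$ give $\Delta^np_1=N\Delta^np_0$. Put
$g_i=(p_i)_{x^{(n)}}$. Differentiating in $x^{(2n)}$ and in $x^{(2n-1)}$ gives
$g_1=Ng_0$ and $\Delta g_1=N\Delta g_0$. So $\Delta N=0$. Differentiating also
in $y^{(2n)}$, we see that $p_1-Np_0$ has order $n-1$, as does $N$. Hence
\[
D^np_1\simeq ND^np_0+S(DN,p_0),\qquad
NS(\kappa_0,p_1)=S(\kappa_0N^2,p_0).
\]
The terms of weight $n-1$ in $A_1=NA_0$ now give
\begin{equation}
\label{eq:S}
S(K,p_0)=\Delta^{n-1}R,\qquad K=DN+\kappa_1N-\kappa_0N^2,
\end{equation}
for some $R$ of order $n$.

Freeze $(t,x^{[n-1]},y^{[n-1]})$. Then \eqref{eq:S} is an identity along all
curves in the space of $(x^{(n)},y^{(n)})$, with $\Delta$ the derivative along
the curve. Use $v=(p_0,y^{(n)})$ as local coordinates on this space, and let
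$\hat K=(K,0)$, so that $K\,dp_0=\hat K\,dv$. Evaluate \eqref{eq:S} on
$v(s)=v_0+\epsilon e^sw$. The terms of first order in $\epsilon$ give
$R'=(n-1)\hat K$ at every $v_0$. The terms of second order then give
\[
\frac{2^{n-1}-1}{n-1}\,R''(w,w)=2^{n-2}R''(w,w).
\]
The two coefficients differ for $n\ge3$. So $R''=0$, and $K$ has order $n-1$.
Finally, differentiate $K$ twice, noting that $DN$ is affine in
$(x^{(n)},y^{(n)})$.
\end{proof}

\begin{theorem}[Higher-order rigidity]
\label{thm:rigid}
Let $n\ge2$, and let \eqref{EL1} and \eqref{EL2} be action-free. Then $L$ is
equivalent to a Lagrangian affine in $z$. If $n\ge3$, or if $g$ is definite,
then $L$ is equivalent to a classical Lagrangian.
\end{theorem}

\begin{proof}
\emph{Step 1: $L$ becomes affine.} Since \eqref{EL2} is action-free, $f$ is
free of $z$. Put $h=\frac1m\log|\det g|$. By \eqref{eq:trace}, $Dh-L_z$ is free
of $z$. Its coefficients of $x^{(n+1)}$ and $y^{(n+1)}$ are $h_{x^{(n)}}$ and
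$h_{y^{(n)}}$. So $h-h|_{z=0}$ has order $n-1$, and we may change the action
with $\Phi_z=\exp(h|_{z=0}-h)$. For the new Lagrangian, which we again call
$L$, $\det g$ is free of $z$. By \eqref{eq:trace}, so is $L_z$. Thus
$L=L_0+zL_1$.

From here on assume that $n\ge3$ or that $g$ is definite.

\emph{Step 2: $L$ becomes reduced.} Write $g=g_0+zg_1$ and $N=g_1g_0^{-1}$.
Since $\det g$ is free of $z$, the matrix $N$ is nilpotent. By \eqref{eq:f},
$E_1=NE_0$.

If $g$ is definite, then $N$ is diagonalizable, so $N=0$. If $n\ge3$, then
\eqref{eq:top} and Lemma~\ref{lem:weight} give $(g_1)_{il}N=(g_0)_{il}N^2$ for
all $i,l$. At a point where $g_1\ne0$, the nonzero nilpotent matrix $N$ would
be a multiple of $N^2$, which is impossible. So again $N=0$.

Hence $E_1=0$, and by Lemma~\ref{lem:affine} we may assume that $L$ is reduced.
For a Lagrangian without delay, $c=c(t)$ and the proof ends here.

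\emph{Step 3: the delayed coefficient disappears.} Take the pairs of
Lemma~\ref{lem:rho} and change $z_+$ slightly, keeping the curve $x$. Since
\eqref{EL1} is action-free, $e_c$ vanishes at time $t+\tau$ for these pairs,
and hence at $X=f$. Therefore
\begin{equation}
\label{eq:C}
e_c(t+\tau,x^{[2n]})=(-1)^nC\,(x^{(2n)}-f),\qquad
C=c_{y^{(n)}y^{(n)}}(t+\tau,x^{[n]}).
\end{equation}
At times with $e_c(t+\tau,\cdot)\equiv0$ both sides vanish, so \eqref{eq:C}
holds everywhere. Lemma~\ref{lem:helm}, applied to the classical Lagrangian
$c(t+\tau,x^{[n]})$, gives
\begin{equation}
\label{eq:DC}
2n\,DC=-CB-B^TC .
\end{equation}
This is a linear differential equation along any curves, and any two jets at
different times are joined by a curve. So $C$ vanishes everywhere or nowhere.
Suppose that it vanishes nowhere.

If $n\ge3$, apply Lemma~\ref{lem:weight} to \eqref{eq:C}, with
$A_0=(-1)^nE$, $N=Cg^{-1}$, $\kappa_1=c$ and $\kappa_0=0$. It gives
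$c_{y^{(n)}y^{(n)}}\otimes N=0$, although neither factor vanishes.

If $g$ is definite, put $M=g^{-1}C$, so that $\tr M^2>0$. As in the trace
theorem of \cite{HH}, equations \eqref{eq:helm} and \eqref{eq:DC} give
\[
DM=-cM+\tfrac1{2n}(BM-MB),\qquad\text{whence}\qquad D\log\tr M^2=-2c .
\]
So $c$ is a total derivative, which forces $C=0$.

Both cases are contradictory. Thus $C\equiv0$, and $e_c=0$ by \eqref{eq:C}.
Lemma~\ref{lem:affine} completes the proof.
\end{proof}

\begin{corollary}
\label{cor:main}
Let $L$ be analytic and not equivalent to a classical Lagrangian. If
\eqref{EL1} is a differential--difference equation for $x$ alone, that is,
local and action-free, then it is an ordinary differential equation and
$n\le2$. If in addition $g$ is definite, then $n=1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:local}, (b) or (c) holds. In case (b) the two equations
coincide and are action-free, so (c) holds too. Apply Theorem~\ref{thm:rigid}.
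\end{proof}


\subsection{Problems of order one and two without delay}
\label{sec:low}

We now show that the bounds on $n$ are sharp. Here everything is local, and
Lagrangians are germs near $z=0$, without delay and with $g$ invertible. Let
$\mathcal{H}$ be the class of germs of systems $x^{(2n)}=f(t,x^{[2n-1]})$ in
$m$ unknowns such that \eqref{eq:f} holds for some $L$. For $d=0,1,2$, let
$\mathcal{H}_d$ consist of those for which $L$ can be taken polynomial of
degree at most $d$ in $z$. So $\mathcal{H}_0$ is the class covered by
Hamilton's principle.

\begin{theorem}
\label{thm:table}
The classes are related as follows.
\begin{itemize}
\item[(i)] If $n\ge3$ or $m=1$, then $\mathcal{H}_0=\mathcal{H}$.
\item[(ii)] If $n=2$ and $m\ge2$, then
$\mathcal{H}_0\subsetneq\mathcal{H}_1=\mathcal{H}$.
\item[(iii)] If $n=1$ and $m\ge2$, then
$\mathcal{H}_0\subsetneq\mathcal{H}_1\subsetneq\mathcal{H}_2\subsetneq
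\mathcal{H}$. In each case the separating example can be taken with $g>0$.
\end{itemize}
\end{theorem}

For $n=1$ we use a variant of the two-form criterion of \cite{CPT} and of the
contact criterion of \cite{LGL}. A \emph{connection} on a manifold is a
one-form $\vartheta$ depending on a parameter $z$. It defines lifts of vector
fields, and a curvature two-form $\Omega$, by
\[
\tilde Y=Y+\vartheta(Y)\partial_z,\qquad
\Omega(Y,Y')\,\partial_z=[\tilde Y,\tilde Y']-\widetilde{[Y,Y']} .
\]
Degrees always refer to $z$.

\begin{remark}
\label{rem:flat}
Suppose that $\Omega$ vanishes on the leaves of a foliation. Parallel transport
to a transversal then defines a new coordinate $z$ in which $\vartheta$
vanishes on the leaves. This multiplies $\Omega$ by a positive function. It
preserves the property of having degree at most $0$, $1$ or $2$, since the
transport is then by translations, affine maps or M\"obius maps.
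\end{remark}

\begin{lemma}
\label{lem:conn}
Let $\mathcal{X}(t,\sigma)$, $\sigma\in\Sigma\subset\mathbb{R}^{2m}$, be the
general solution of $\ddot x=f(t,x,\dot x)$, and let
$V_t=\ker d_\sigma\mathcal{X}(t,\cdot)$. The system lies in $\mathcal{H}$ (in
$\mathcal{H}_d$) if and only if $\Sigma$ has a connection (of degree at most
$d$) whose curvature is nondegenerate and vanishes on every $V_t$. The
corresponding $g$ is positive definite if $\Omega(\dot Y,Y)>0$ for all curves
$Y(t)\in V_t\setminus\{0\}$.
\end{lemma}

\begin{proof}
On the space of $(t,x,v)$ put
$\Gamma=\partial_t+v\cdot\partial_x+f\cdot\partial_v$. A connection that
vanishes on the $v$-directions has the form
$\vartheta=L\,dt+P\cdot(dx-v\,dt)$, and
\begin{gather*}
\Omega(\partial_{v_i},\partial_{v_l})=0,\qquad
\Omega(\partial_{v_i},\partial_{x_l})=(P_l)_{v_i},\\
\Omega(\partial_{v_i},\Gamma)=L_{v_i}-P_i,\qquad
\Omega(\partial_{x_i},\Gamma)=L_{x_i}+L_zP_i-\tilde\Gamma P_i .
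\end{gather*}
So $\Gamma$ spans the kernel of $\Omega$ exactly when $P=L_v$, $g$ is
invertible and \eqref{eq:f} holds.

In the coordinates $(t,\sigma)$ we have $\Gamma=\partial_t$, and the
$v$-directions are $V_t$. Given $L$, apply Remark~\ref{rem:flat} to the
$t$-lines. Then $\Omega(\partial_t,\cdot)=0$ says that $\vartheta$ does not
depend on $t$, so it is a connection on $\Sigma$ of the required kind.
Conversely, pull back a connection from $\Sigma$ and apply
Remark~\ref{rem:flat} to the $v$-directions.

Finally, let $Y(t)=\xi(t)\cdot\partial_v$. Differentiating
$d_\sigma\mathcal{X}\,Y=0$ gives $\dot Y=-\xi\cdot\partial_x$ modulo $V_t$.
So $\Omega(\dot Y,Y)=\xi\cdot g\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Steps 1 and 2 of the proof of Theorem~\ref{thm:rigid} are local, once a fixed
curve is subtracted from $x$ to make the base jet zero. They give the
equalities for $n\ge2$, since $g$ is definite when $m=1$. For $n=m=1$, a
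primitive of an area form on $\Sigma$ satisfies Lemma~\ref{lem:conn} with
$d=0$. It remains to give the examples.

\emph{Order two.} Let
\[
L=3\ddot x_1^2z+\ddot x_1\ddot x_2-4\ddot x_1^3\dot x_2+3\ddot x_1^5x_2
+\tfrac12\sum_{i\ge3}\ddot x_i^2 .
\]
Then $\det g=-1$. With $\nabla=D-3\ddot x_1^2$, the second component of $E$ is
\[
\nabla^2\ddot x_1+4\nabla(\ddot x_1^3)+3\ddot x_1^5=x_1^{(4)},
\]
while $E_z=(6x_1^{(4)},0,\dots,0)$. So the system $E=0$ does not depend on $z$,
and it lies in $\mathcal{H}_1$. If it had a classical Lagrangian with Hessian
$\hat g$, then \eqref{eq:trace} for the two Lagrangians would give
$D\log|\det\hat g|=-3m\ddot x_1^2$. But $\ddot x_1^2$ is not a total derivative
on any open set.

\emph{Order one: the systems.} Let $W$ be a vector field on the $(r,s)$-plane,
with flow $\varphi^\lambda$, and let $\pi_t(r,s)=r\sin t+s\cos t$. For
$\sigma=(q,p,r,s)$ near $0$, with $q,p\in\mathbb{R}^{m-1}$, put
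\[
\mathcal{X}(t,\sigma)=\bigl(q+tp,\ \pi_t(\varphi^{t|p|^2/2}(r,s))\bigr).
\]
At $t=0$ we have $(\mathcal{X},\mathcal{X}_t)=(q,s,p,r+O(|p|^2))$, so
$\mathcal{X}$ is the general solution of a second-order system. Put
$P_i=\partial_{p_i}$ and $Q_i=\partial_{q_i}+p_iW$. Then $V_t$ is spanned by
the vectors $P_i-tQ_i$ and by a vector $\partial_r-\theta(t,\sigma)\partial_s$,
where $\theta=\tan t$ for $p=0$. We use three choices of $W$:
\[
\begin{array}{c|c|c|c}
d & W & \vartheta_0 & \chi\\ \hline
0 & -r\partial_r-s\partial_s & -s\,dr & 2-2z\\
1 & -r^2\partial_r+4rs\,\partial_s & (z^2-s)\,dr & 1+2rz\\
2 & rs\,\partial_s & -se^{-rz}\,dr & 1
\end{array}
\]

\emph{Existence.} In each row, $\hat W=W+\chi\partial_z$ preserves the form
$dz-\vartheta_0$ up to a factor. Define a connection on $\Sigma$ by lifting
$\partial_r,\partial_s$ with $\vartheta_0$, and by $\tilde P_i=P_i$,
$\tilde Q_i=\partial_{q_i}+p_i\hat W$. In this frame the only nonzero
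components of the curvature are
\[
\Omega(P_i,Q_i)=\chi-\vartheta_0(W),\qquad
\Omega(\partial_r,\partial_s)=-\partial_s\bigl(\vartheta_0(\partial_r)\bigr).
\]
They are positive at the origin. By Lemma~\ref{lem:conn}, the three systems lie
in $\mathcal{H}_1$, $\mathcal{H}_2$ and $\mathcal{H}$ respectively, with $g>0$.

\emph{Nonexistence.} Suppose that the system of row $d$ lies in
$\mathcal{H}_d$, and take a connection as in Lemma~\ref{lem:conn}. The
Wronskian of $1,t,\theta,t\theta$ is nonzero near the origin. So the identity
$\Omega(P_i-tQ_i,\partial_r-\theta\partial_s)=0$ shows that $P_i,Q_i$ are
$\Omega$-orthogonal to $\partial_r,\partial_s$. In particular
$\omega=\Omega(\partial_r,\partial_s)\ne0$.

Now let $\hat W=[\tilde P_1,\tilde Q_1]=W+\chi\partial_z$. The new function
$\chi$, like $\omega$, has degree at most $d$. The orthogonality and the Jacobi
identity give $[\hat W,\tilde Y]=\widetilde{[W,Y]}$ for $Y$ in the span of
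$\partial_r,\partial_s$, and then
\begin{equation}
\label{eq:div}
[\hat W,\omega\partial_z]=-(\operatorname{div}W)\,\omega\,\partial_z .
\end{equation}
Restrict to the plane $q=p=0$. By Remark~\ref{rem:flat} we may assume that
$\tilde\partial_r=\partial_r$. On the line $s=0$ the field $[W,\partial_r]$ is
a multiple of $\partial_r$, so $\chi_r=0$ there. Hence, on this line,
$T\omega=\chi\omega_z-\chi_z\omega$ defines a fixed endomorphism $T$ of the
space of polynomials of degree at most $d$. In the three rows, \eqref{eq:div}
reads
\[
T\omega=r\omega_r+2\omega,\qquad T\omega=r^2\omega_r-2r\omega,\qquad
T\omega=-r\omega .
\]
For $d=0$ we have $T=0$, so $\omega$ vanishes at $r=0$. For $d=1$ the Taylor
coefficients of $\omega$ in $r$ satisfy $T\omega_0=0$, $T\omega_1=-2\omega_0$
and $T\omega_2=-\omega_1$, with $\omega_0\ne0$. This is a Jordan chain of
length three in a space of dimension two. For $d=2$ the endomorphism $T$ has
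infinitely many eigenvalues. Each case is a contradiction.
\end{proof}


\section{Conclusion}
\label{sec:conc}

Among differential--difference equations for the trajectory alone, regular
analytic problems of Herglotz type add nothing to Hamilton's principle once a
true delay is present or the order is at least three. Under the strict Legendre
condition the same holds at order two. When delay and action dependence are
both essential, the memory integral in \eqref{EL1} cannot be removed, and
neither can the dependence on the future.

Analyticity serves to exclude Lagrangians that are of different types in
different regions; Theorem~\ref{thm:rigid} does not need it. We have not
treated singular Lagrangians, several delays, a delayed action $z(t-\tau)$, or
auxiliary variables such as those of \cite{Bateman,Galley}. By
Theorem~\ref{thm:causal}, a variational description of retarded dynamics has to
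leave the present class of problems in some such way.


\end{document}
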